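\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}

\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\R{\mathbb{R}}
\newcommand\B{\mathbb{B}}
\newcommand\xb{\bar x}
\newcommand\yb{\bar y}
\newcommand\wb{\bar w}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\para}{par}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Isolated calmness of the multiplier-free perturbation mapping
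as a qualification condition in generalized nonlinear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the mapping which sends tilt and constraint perturbations of a
generalized nonlinear program to its stationary points. We ask what isolated
calmness of this mapping, a purely primal estimate, enforces on the multipliers
and on the constraints. At a local minimizer, it turns out to be a qualification
condition. For any convex outer function with a subgradient at the reference
point, it implies that multipliers exist, that the multiplier set obeys a global
Hoffman-type bound with the same constant, and that every multiplier satisfies
the second-order sufficient condition. Under a relative interior condition, it
also forces analytic equality constraints to have constant rank. For a class
containing second-order cone and semidefinite programs, these consequences are
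in turn sufficient. This yields a characterization which admits nonunique and
unbounded multipliers and involves no inner calmness* assumption. At saddle
points of equality-constrained problems, the rank may jump, but the dimension of
the feasible set is at least $\max(p,q)$, where $(p,q)$ is the signature of the
reduced Hessian. This bound is sharp.
\end{abstract}

\noindent\textbf{MSC:} 49J52, 49J53, 90C22, 90C31

\section{Introduction}\label{sec:intro}

This paper grew out of an asymmetry in a theorem of Benko and Mehlitz
\cite[Corollary~4.3]{BM}. They prove that isolated calmness of the stationary
point mapping excludes critical multipliers, and they need no qualification
condition to do so. Their converse needs two further hypotheses: a qualification
condition, and so-called fuzzy inner calmness* of the multiplier mapping. The
latter is automatic for polyhedral problems, see \cite{Benko}, and hard to check
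otherwise. The former rules out degenerate equality constraints, which are the
main source of interest in critical multipliers, see \cite{IS}. It is therefore
natural to ask how much degeneracy isolated calmness can actually tolerate.

We work with the family of problems
\begin{equation}\label{eq:P}\tag{P$(v,u)$}
	\min_x\quad f(x,u)-v^\top x,
	\qquad\text{where}\quad f(x,u):=f_0(x)+g(F(x)+u).
\end{equation}
Here, $f_0\colon\R^n\to\R$ and $F\colon\R^n\to\R^m$ are of class $C^2$, and
$g\colon\R^m\to\R\cup\{\infty\}$ is proper, lower semicontinuous, and convex.
The multiplier-free perturbation mapping is
\[
	M(v,u):=\{x\mid v\in\partial_xf(x,u)\},
\]
with $\partial_xf(x,u)$ the limiting subdifferential of $f(\cdot,u)$ at $x$.
For $\xb\in M(0,0)$, it is \emph{isolatedly calm} at $((0,0),\xb)$ if there are
$\alpha,\kappa>0$ such that
\begin{equation}\label{eq:IC}\tag{IC}
	\norm{x-\xb}\le\alpha\norm v+\kappa\norm u
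	\qquad\text{for all $(v,u)$ and all $x\in M(v,u)$ near $\xb$.}
\end{equation}
We write $L(x,y):=f_0(x)+y^\top F(x)$ for the Lagrangian and
\[
	\Lambda:=\{y\in\partial g(F(\xb))\mid\nabla_xL(\xb,y)=0\}
\]
for the multiplier set. Our findings are the following.
\begin{itemize}
\item At a local minimizer, the primal estimate \eqref{eq:IC} implies a dual
	one.\\
	If $\partial g(F(\xb))$ is nonempty, then so is $\Lambda$, and
	\begin{equation}\label{eq:Hoffman}
		\dist(y,\Lambda)\le\kappa\norm{\nabla_xL(\xb,y)}
		\qquad\text{for all }y\in\partial g(F(\xb)),
	\end{equation}
	with the constant $\kappa$ from \eqref{eq:IC}. Moreover, \emph{every}
	multiplier satisfies the second-order sufficient condition with constant
	$1/\alpha$. Neither a qualification condition nor any structure of $g$ is
	needed (Theorem~\ref{thm:dual}).
\item At a local minimizer, \eqref{eq:IC} forces analytic equality constraints
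	to have constant rank.\\
	This holds under a relative interior condition which is satisfied by all
	equality-constrained problems and is implied by Robinson's constraint
	qualification (Theorem~\ref{thm:rank}). The statement is false for
	$C^\infty$ data.
\item In that setting, these consequences characterize isolated calmness at
	local minimizers if $g$ is $C^2$-decomposable.\\
	This is Theorem~\ref{thm:main}, which also identifies the optimal $\alpha$.
	For instance, at a local minimizer of a $C^2$ semidefinite program satisfying
	Robinson's constraint qualification, \eqref{eq:IC} holds if and only if every
	multiplier satisfies the second-order sufficient condition and $\Lambda$
	admits an error bound.
\item At saddle points of equality-constrained problems, the degeneracy
	compatible with \eqref{eq:IC} is limited by the Morse index.\\
	If the reduced Hessian has signature $(p,q)$, the feasible set has dimension
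	at least $\max(p,q)$, in place of the value $p+q$ of the regular case
	(Theorem~\ref{thm:saddle}). The bound is attained for every signature.
\end{itemize}
One of the examples which delimit these results also refutes, for general convex
$g$, the conjecture from \cite[Remark~3.11]{BM} that strict complementarity
implies fuzzy inner calmness*.

For nonlinear programs satisfying the Mangasarian--Fromovitz condition,
\eqref{eq:IC} is well understood, see \cite[Chapter~8]{KK} and \cite{BM}. There,
an error bound for $\Lambda$ and constant rank of the equality constraints come
for free, so their necessity cannot be seen. Beyond polyhedral problems, the
characterizations known to us, other than the one in \cite{BM}, concern the
primal-dual mapping. Ding, Sun, and Zhang \cite{DSZ} characterize its robust
isolated calmness by second-order sufficiency and the strict Robinson condition,
which makes the multiplier unique; see \cite{NP} for a recent counterpart in
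regularized convex optimization. For nonunique multipliers, Liu and Pan
\cite{LP} split the primal-dual error bound into a primal estimate and calmness
of a multiplier mapping, and Mordukhovich and Sarabi \cite[Theorem~5.6]{MS} use
the latter as a hypothesis. The same splitting appears in the recent work of
Zheng and Ding \cite[Section~4.3]{ZD} on semidefinite programs. They prove that
second-order sufficiency, noncriticality, and the primal-dual error bound are
equivalent at local minimizers, assuming a joint error bound for the
complementarity system. In these papers, the dual estimate is a separate
requirement. We show that it follows from \eqref{eq:IC}.

The sufficiency half of our characterization is close to known results. Already
Shapiro and Bonnans \cite{SB} derive Lipschitz stability of optimal solutions
under cone constraints from upper Lipschitz continuity of the multipliers and a
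second-order condition at all of them, see also \cite[Chapter~4]{BS} and
\cite{MS}. The new part is necessity. It has two precursors. In
\cite[Chapter~4]{BS}, Lipschitz stability along a direction is shown to require
solvability of a linearized problem. In \cite{DMN}, subregularity of the
subdifferential at a local minimizer is shown to imply quadratic growth, which
corresponds to fixing $u=0$.

Section~\ref{sec:prelim} fixes notation and collects auxiliary facts.
Section~\ref{sec:min} treats local minimizers: we derive the necessary
conditions, prove the characterization, and test its hypotheses on examples.
Section~\ref{sec:eq} is devoted to equality constraints and saddle points, and
Section~\ref{sec:end} comments on what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and the model problem}

Our terminology is that of \cite{RW}. Norms are Euclidean, $\B_\delta(x)$ is a
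closed ball, and $\Pi_S$ is the orthogonal projection onto a subspace $S$. For a
convex set $C$, the symbols $\ri C$, $\para C$, $N_C$, $\delta_C$, and
$\sigma_C$ denote its relative interior, the subspace parallel to its affine
hull, its normal cone mapping, its indicator function, and its support function.

Throughout, $\xb$ is a point with $\bar f:=f(\xb,0)<\infty$, and we put
$\wb:=F(\xb)$ and $A:=F'(\xb)$. The term local minimizer refers to $f(\cdot,0)$.
As in \cite{BM}, let
\begin{align*}
	Y(v,u,x)&:=\{y\in\partial g(F(x)+u)\mid\nabla_xL(x,y)=v\},\\
	M_1(v,u)&:=\{(x,y)\mid y\in Y(v,u,x)\}.
\end{align*}
If $Y(v,u,x)\neq\emptyset$, then $x\in M(v,u)$, see
\cite[Proposition~3.2]{BM}. The basic qualification condition, which is
Robinson's condition for constrained problems, reads
\begin{equation}\label{eq:CQ}\tag{CQ}
	N_{\dom g}(\wb)\cap\ker A^\top=\{0\}.
\end{equation}
For $y\in\Lambda$ and $d\in\R^n$, we set
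\begin{align*}
	q_y(d)&:=d^\top\nabla^2_{xx}L(\xb,y)d+\mathrm d^2g(\wb,y)(Ad),\\
	\mathrm d^2g(\wb,y)(\omega)&:=\liminf_{t\downarrow0,\ \omega'\to\omega}
	\frac{g(\wb+t\omega')-g(\wb)-t\,y^\top\omega'}{t^2/2}.
\end{align*}
Two properties of a multiplier $\yb\in\Lambda$ will be used. They are the
second-order sufficient condition
\begin{equation}\label{eq:SOSC}\tag{SOSC}
	q_{\yb}(d)>0\qquad\text{for all }d\ne0
\end{equation}
and the existence of $c>0$ with
\begin{equation}\label{eq:EB}\tag{EB}
	\dist(y,\Lambda)\le c\norm{\nabla_xL(\xb,y)}
	\qquad\text{for all $y\in\partial g(\wb)$ near $\yb$.}
\end{equation}
With $w:=F(x)+u$, one has the identity
\begin{equation}\label{eq:identity}
	f(x,u)-\bar f-y^\top u
	=\bigl[L(x,y)-L(\xb,y)\bigr]+\bigl[g(w)-g(\wb)-y^\top(w-\wb)\bigr].
\end{equation}
It gives the familiar fact that \eqref{eq:SOSC} at one multiplier makes $\xb$ a
strict local minimizer. Indeed, if $f(\xb+t_kd_k,0)\le\bar f$ with
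$t_k\downarrow0$ and $d_k\to d\ne0$, then dividing \eqref{eq:identity} by
$t_k^2/2$ yields $q_{\yb}(d)\le0$.

\subsection{Decomposable functions}

The following class goes back to Shapiro \cite{Shapiro}. We include the
nondegeneracy requirement in the definition.

\begin{definition}\label{def:dec}
The function $g$ is \emph{$C^2$-decomposable} at $\wb$ if there are a nonempty,
closed, convex set $Q\subset\R^l$ and a $C^2$ mapping $\Xi$ from a neighborhood
of $\wb$ to $\R^l$ such that $\Xi(\wb)=0$, $\Xi'(\wb)^\top$ is injective on
$\para Q$, and $g(w)=g(\wb)+\sigma_Q(\Xi(w))$ for all $w$ near $\wb$.
\end{definition}

This covers polyhedral functions, indicator functions of $C^2$-cone reducible
sets in the sense of \cite{BS}, such as second-order and semidefinite cones, and
separable sums of these.

\begin{lemma}\label{lem:dec}
Let $g$ be $C^2$-decomposable at $\wb$, and put $B:=\Xi'(\wb)$.
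\begin{enumerate}
\item For $w$ near $\wb$, we have
	$\partial g(w)=\{\Xi'(w)^\top\mu\mid\mu\in Q,\ \Xi(w)\in N_Q(\mu)\}$.
	In particular, $\partial g(\wb)=B^\top Q$, and $\partial g$ is calm at
	$(\wb,y)$ for each $y\in\partial g(\wb)$.
\item If $\mu\in Q$ and $B\omega\in N_Q(\mu)$, then
	$\mathrm d^2g(\wb,B^\top\mu)(\omega)
	\le\omega^\top\nabla^2(\mu^\top\Xi)(\wb)\,\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\dom\sigma_Q$ is invariant under translations by $(\para Q)^\perp$, so
all its normals lie in $\para Q$. On that subspace, $\Xi'(w)^\top$ is injective
uniformly for $w$ near $\wb$. The formula in (a) thus follows from the chain
rule \cite[Theorem~10.6]{RW}. Uniform injectivity also shows that $\mu\in Q$ is
bounded when $\Xi'(w)^\top\mu$ is. Then
$\Xi'(w)^\top\mu-B^\top\mu=O(\norm{w-\wb})$, which gives calmness.

For (b), note that $\Pi_{\para Q}B$ maps onto $\para Q$. By the implicit
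function theorem, there are points $w_t=\wb+t\omega+o(t)$ with
$\Pi_{\para Q}\Xi(w_t)=t\,\Pi_{\para Q}B\omega$. For $t>0$, this gives
$\Xi(w_t)\in N_Q(\mu)$, so that $g(w_t)-g(\wb)=\mu^\top\Xi(w_t)$. A second-order
expansion of the right-hand side finishes the proof.
\end{proof}

\subsection{The equality part of the constraints}\label{sec:eqpart}

Put $E:=\para(\dom g)$ and
\[
	\Phi(x):=\Pi_{E^\perp}(F(x)-\wb).
\]
If $f(x,u)<\infty$, then $\Phi(x)=-\Pi_{E^\perp}u$. For nonlinear, second-order
cone, and semidefinite programs, $\Phi$ just collects the equality constraints.
Let
\[
	K:=\ker\Phi'(\xb),\qquad R:=\rge\Phi'(\xb),\qquad D:=E^\perp\cap\ker A^\top.
\]
Then $E^\perp$ is the orthogonal sum of $R$ and $D$. The mapping
$x\mapsto(\Pi_K(x-\xb),\Pi_R\Phi(x))$ is a local $C^2$ diffeomorphism. Its
inverse $\psi$ maps a product of open balls centered at the origins of $K$ and
$R$ onto a neighborhood $U$ of $\xb$. It satisfies
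$\psi(z,0)=\xb+z+o(\norm z)$ and
\begin{equation}\label{eq:chart}
	\Phi(\psi(z,s))=s+G(z,s),\qquad G:=\Pi_D\Phi\circ\psi,
	\qquad G(0,0)=0,\quad G'(0,0)=0.
\end{equation}
If $\Phi$ is analytic, then so are $\psi$ and $G$. Since
$\rank\Phi'(\psi(z,s))=\dim R+\rank G'_z(z,s)$, the Jacobian $\Phi'$ has
constant rank near $\xb$ if and only if $G$ is independent of $z$ near the
origin.

We will use the relative interior condition
\begin{equation}\label{eq:RI}\tag{RI}
	\wb+A\bar d\in\ri(\dom g)\qquad\text{for some }\bar d\in\R^n.
\end{equation}
It places no restriction on the rank of $\Phi'(\xb)$, and it always holds for
$g=\delta_{\{0\}}$.

\begin{lemma}\label{lem:RI}
Condition \eqref{eq:RI} implies $N_{\dom g}(\wb)\cap\ker A^\top=D$. Condition
\eqref{eq:CQ} holds if and only if \eqref{eq:RI} holds and $D=\{0\}$, and in
that case $\Phi'$ has constant rank near $\xb$.
\end{lemma}
\begin{proof}
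Clearly, $D\subset N_{\dom g}(\wb)\cap\ker A^\top$. If $\eta$ belongs to the
latter set, then $w\mapsto\eta^\top w$ attains its maximum over $\dom g$ at the
relative interior point $\wb+A\bar d$, so $\eta\in E^\perp$. If \eqref{eq:RI}
fails, separating $\wb+\rge A$ from $\dom g$ produces a vector violating
\eqref{eq:CQ}. Finally, $D=\{0\}$ gives $G=0$.
\end{proof}

\begin{lemma}\label{lem:bounded}
Let \eqref{eq:RI} hold, and let $\Phi'$ have constant rank near $\xb$. If
$x_k\in M(v_k,u_k)$ and $(v_k,u_k,x_k)\to(0,0,\xb)$, then there is a bounded
sequence $(y_k)$ with $y_k\in Y(v_k,u_k,x_k)$ for all large $k$.
\end{lemma}
\begin{proof}
We may assume that $G$ is independent of $z$ and that $x_k\in U$. Define
$\tilde g(w):=g(w-\Pi_D(w-\wb))$. Then $\tilde g=g$ on $\wb+E$, hence
$\tilde g\le g$, and $\dom\tilde g=\dom g+D$. Lemma~\ref{lem:RI} yields
\begin{equation}\label{eq:CQtilde}
	N_{\dom\tilde g}(\wb)\cap\ker A^\top=D^\perp\cap D=\{0\}.
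\end{equation}
Suppose that $x\in U$ and $\tilde g(F(x)+u_k)<\infty$. Then
$\Pi_R\Phi(x)=-\Pi_Ru_k=\Pi_R\Phi(x_k)$. By \eqref{eq:chart}, we get
$\Phi(x)=\Phi(x_k)$, that is, $F(x)+u_k\in\wb+E$. Consequently,
$f(\cdot,u_k)=f_0+\tilde g(F(\cdot)+u_k)$ on $U$.

Put $w_k:=F(x_k)+u_k$. Limits of normals to $\dom\tilde g$ at $w_k$ are normals
at $\wb$, so \eqref{eq:CQtilde} remains valid with $(w_k,F'(x_k))$ in place of
$(\wb,A)$ for large $k$. The chain rule \cite[Theorem~10.6]{RW} provides
$y_k\in\partial\tilde g(w_k)\subset\partial g(w_k)$ with
$\nabla_xL(x_k,y_k)=v_k$. For $w\in\dom\tilde g$ and large $k$, lower
semicontinuity gives $y_k^\top(w-w_k)\le\tilde g(w)-\tilde g(\wb)+1$. If
$\norm{y_k}\to\infty$ along a subsequence, a cluster point of $y_k/\norm{y_k}$
along it would therefore violate \eqref{eq:CQtilde}.
\end{proof}

\section{Isolated calmness at local minimizers}\label{sec:min}

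\subsection{Consequences for the multipliers}

We first record a localization property.

\begin{lemma}\label{lem:barrier}
Let $\xb$ be a local minimizer satisfying \eqref{eq:IC}. For each sufficiently
small $\delta>0$, there are $\gamma,\varepsilon>0$ such that the following holds
whenever $\norm u\le\varepsilon$.
\begin{enumerate}
\item If $\norm{x-\xb}=\delta$, then $f(x,u)\ge\bar f+2\gamma$.
\item If $f(x,u)<\bar f+2\gamma$ for some $x\in\B_\delta(\xb)$, then there is
	$x'\in\B_\delta(\xb)$ with $f(x',u)<\infty$ and
	$\norm{x'-\xb}\le\kappa\norm u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xb$ minimize $f(\cdot,0)$ on $\B_{2\delta}(\xb)$, and let \eqref{eq:IC}
hold on this ball. Every minimizer of $f(\cdot,0)$ on $\B_\delta(\xb)$ lies in
$M(0,0)$ and thus equals $\xb$. Now (a) follows from lower semicontinuity of $f$
and compactness of the sphere. In the situation of (b), a minimizer $x'$ of
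$f(\cdot,u)$ on $\B_\delta(\xb)$ is an interior point by (a). Hence
$x'\in M(0,u)$, and \eqref{eq:IC} applies.
\end{proof}

The next result is the core of the paper. Generating multipliers from penalized
problems is a classical device, see \cite{McShane}, and one normally needs a
qualification condition to keep them bounded. Here, \eqref{eq:IC} and
monotonicity of $\partial g$ take over this task.

\begin{theorem}\label{thm:dual}
Let $\xb$ be a local minimizer satisfying \eqref{eq:IC}, and let
$\partial g(\wb)\neq\emptyset$. Then the following assertions hold.
\begin{enumerate}
\item The set $\Lambda$ is nonempty, and the global bound \eqref{eq:Hoffman} is
	valid.
\item We have $q_y(d)\ge\norm d^2/\alpha$ for all $y\in\Lambda$ and $d\in\R^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\delta,\gamma,\varepsilon$ from Lemma~\ref{lem:barrier}, with
\eqref{eq:IC} valid on $\B_\delta(\xb)$. Fix $y\in\partial g(\wb)$ and
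$\lambda\in[0,1/\alpha)$, and set
\[
	\theta(x):=\gamma\Bigl(1-\exp\bigl(-\tfrac{\lambda}{2\gamma}
	\norm{x-\xb}^2\bigr)\Bigr).
\]
Then $0\le\theta\le\gamma$ and $\norm{\nabla\theta(x)}\le\lambda\norm{x-\xb}$,
while $\theta(x)=\frac\lambda2\norm{x-\xb}^2+o(\norm{x-\xb}^2)$. For $r>0$,
consider
\[
	\varphi_r(x,u):=f(x,u)-\theta(x)-y^\top u+\tfrac r2\norm u^2
	\qquad\text{on }\B_\delta(\xb)\times\R^m.
\]
The second bracket in \eqref{eq:identity} is nonnegative, so $f(x,u)-y^\top u$
is bounded below on this set. Hence $\varphi_r$ has a minimizer $(x_r,u_r)$, and
$\varphi_r(x_r,u_r)\le\varphi_r(\xb,0)=\bar f$ shows that $u_r\to0$ as
$r\to\infty$. It also shows that
$f(x_r,u_r)\le\bar f+\gamma+y^\top u_r$. By Lemma~\ref{lem:barrier}(a), $x_r$
lies in the interior of $\B_\delta(\xb)$ for large $r$.

In the variables $(x,w)$ with $w=F(x)+u$, the function $\varphi_r$ is the sum of
$g(w)$ and a smooth function. Fermat's rule therefore gives
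\begin{equation}\label{eq:Fermat}
	y_r:=y-ru_r\in\partial g(F(x_r)+u_r),
	\qquad\nabla_xL(x_r,y_r)=\nabla\theta(x_r).
\end{equation}
Thus $x_r\in M(\nabla\theta(x_r),u_r)$. For $h_r:=x_r-\xb$, estimate
\eqref{eq:IC} yields
\begin{equation}\label{eq:hr}
	\norm{h_r}\le\kappa_\lambda\norm{u_r},
	\qquad\kappa_\lambda:=\frac{\kappa}{1-\alpha\lambda}.
\end{equation}
Monotonicity of $\partial g$ gives $(y_r-y)^\top(F(x_r)+u_r-\wb)\ge0$. We insert
$y_r-y=-ru_r$ and $F(x_r)-\wb=F'(x_r)h_r+O(\norm{h_r}^2)$ and use
\eqref{eq:Fermat}. With a constant $C$ independent of $r$, this gives
\begin{align*}
	r\norm{u_r}^2
	&\le(y_r-y)^\top(F(x_r)-\wb)\\
	&\le\bigl(\nabla\theta(x_r)-\nabla_xL(x_r,y)\bigr)^\top h_r
		+Cr\norm{u_r}\norm{h_r}^2\\
	&\le\norm{\nabla_xL(\xb,y)}\norm{h_r}+C(1+r\norm{u_r})\norm{h_r}^2.
\end{align*}
Together with \eqref{eq:hr}, we arrive at
\begin{equation}\label{eq:key}
	(1-\epsilon_r)\norm{y_r-y}\le\kappa_\lambda\norm{\nabla_xL(\xb,y)},
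	\qquad\epsilon_r:=C\kappa_\lambda^2\bigl(r^{-1}+\norm{u_r}\bigr)\to0.
\end{equation}

To prove (a), take $\lambda=0$. By \eqref{eq:key}, $(y_r)$ has a cluster point
$\hat y$ as $r\to\infty$, and
$\norm{\hat y-y}\le\kappa\norm{\nabla_xL(\xb,y)}$. Since
$(x_r,u_r)\to(\xb,0)$ and $\gph\partial g$ is closed, \eqref{eq:Fermat} shows
that $\hat y\in\Lambda$.

To prove (b), let $y\in\Lambda$. For a large $r$, which we now fix,
\eqref{eq:key} gives $u_r=0$, and \eqref{eq:hr} gives $x_r=\xb$. Thus
$\varphi_r\ge\bar f$, that is,
\[
	f(x,u)-\bar f-y^\top u\ge\theta(x)-\tfrac r2\norm u^2
	\qquad\text{for all }(x,u)\in\B_\delta(\xb)\times\R^m.
\]
Given $t_k\downarrow0$ and $\omega_k\to Ad$, insert $x=\xb+t_kd$ and
$u=\wb+t_k\omega_k-F(x)=o(t_k)$. Using \eqref{eq:identity} and dividing by
$t_k^2/2$, we find $q_y(d)\ge\lambda\norm d^2$. It remains to let
$\lambda\uparrow1/\alpha$.
\end{proof}

Neither constant can be improved. For $n=m=1$, equality holds in (a) if $f_0=0$,
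$F(x)=x/\kappa$, and $g=\delta_{\{0\}}$, and in (b) if $f_0(x)=x^2/(2\alpha)$
and $g=0$. Moreover, (b) does not follow from the absence of critical
multipliers. The origin is a strict minimizer of $x_1x_2+x_2^4$ subject to
$x_1^2=0$, and the Hessian of the Lagrangian is nonsingular but indefinite for
every multiplier.

Under a mild assumption on $g$, we obtain the full primal-dual error bound.

\begin{corollary}\label{cor:pd}
Let $\xb$ be a local minimizer, let $\yb\in\Lambda$, and let $\partial g$ be
calm at $(\wb,\yb)$.
\begin{enumerate}
\item If \eqref{eq:IC} holds, then there is $c>0$ such that
	\[
		\norm{x-\xb}+\dist(y,\Lambda)\le c(\norm v+\norm u)
	\]
	for all $(v,u)$ and all $(x,y)\in M_1(v,u)$ near $(\xb,\yb)$.
\item The mapping $M_1$ is isolatedly calm at $((0,0),(\xb,\yb))$ if and only if
	$M$ is isolatedly calm at $((0,0),\xb)$ and $\Lambda=\{\yb\}$.
\end{enumerate}
\end{corollary}
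\begin{proof}
In (a), we have $x\in M(v,u)$, so $\norm{x-\xb}=O(\norm v+\norm u)$. By
calmness, there is $y^0\in\partial g(\wb)$ with
$\norm{y-y^0}=O(\norm{F(x)+u-\wb})=O(\norm v+\norm u)$. From
$\nabla_xL(x,y)=v$ we get $\nabla_xL(\xb,y^0)=O(\norm v+\norm u)$. Now apply
\eqref{eq:Hoffman} to $y^0$.

The ``if'' part of (b) follows from (a). Conversely, isolated calmness of $M_1$
makes $\yb$ an isolated point of the convex set $\Lambda$, so
$\Lambda=\{\yb\}$. As $\yb+(N_{\dom g}(\wb)\cap\ker A^\top)\subset\Lambda$,
condition \eqref{eq:CQ} holds. Under \eqref{eq:CQ}, isolated calmness passes
from $M_1$ to $M$ by \cite[Corollary~3.12]{BM}.
\end{proof}

In \cite[Corollary~3.12]{BM}, isolated calmness of $M_1$ is split into that of
$M$ and that of $Y$. By (b), the second ingredient reduces to mere uniqueness of
the multiplier in the present setting. In particular, for a semidefinite program
with a unique multiplier, the strict Robinson condition from \cite{DSZ} is
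necessary even for the primal estimate.

\subsection{Consequences for the constraints}

\begin{theorem}\label{thm:rank}
Let $\xb$ be a local minimizer satisfying \eqref{eq:IC} and \eqref{eq:RI}, and
let $\Phi$ be analytic near $\xb$. Then $\Phi'$ has constant rank near $\xb$.
\end{theorem}
\begin{proof}
We use the coordinates \eqref{eq:chart}, with $U$ so small that $G$ is analytic.
Since $\Pi_D\Phi'(\xb)=0$, we can choose $\delta$ in Lemma~\ref{lem:barrier}
such that $\B_\delta(\xb)\subset U$ and
\begin{equation}\label{eq:flat}
	\kappa\norm{\Pi_D\Phi(x)}\le\tfrac12\norm{x-\xb}
	\qquad\text{for all }x\in\B_\delta(\xb).
\end{equation}

We first find an open set of points to which Lemma~\ref{lem:barrier}(b) applies.
The mapping $W:=F-\Phi$ takes its values in $\wb+E$. We have $A\bar d\in E$, so
$\bar d\in K$. For $x_t:=\psi(t\bar d,0)$ and small $t>0$, we can therefore
write
\[
	W(x_t)=(1-t)\wb+tw_t,\qquad w_t\in\wb+E,\qquad w_t\to\wb+A\bar d.
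\]
Relative to $\wb+E$, the function $g$ is continuous on $\ri(\dom g)$. By
convexity, it follows that $W(x_t)\in\ri(\dom g)$ and
$\limsup_{t\downarrow0}g(W(x_t))\le g(\wb)$. Fix a small $t>0$ and use this
continuity once more. We obtain a nonempty open set $Z\subset K$ such that, for
all $z\in Z$ and all small $s\in R$, the points $x:=\psi(z,s)$ and
$u:=-\Phi(x)$ satisfy $x\in\B_\delta(\xb)$, $\norm u\le\varepsilon$, and
$f(x,u)<\bar f+2\gamma$.

For such $(z,s)$, Lemma~\ref{lem:barrier}(b) yields $x'\in\B_\delta(\xb)$ with
$\Phi(x')=\Phi(x)$ and $\norm{x'-\xb}\le\kappa\norm{\Phi(x')}$. Hence
$x'=\psi(z',s)$ for some $z'$, and \eqref{eq:flat} gives
$\norm{x'-\xb}\le\kappa\norm s+\frac12\norm{x'-\xb}$. We have thus found $z'$
with
\begin{equation}\label{eq:retract}
	G(z',s)=G(z,s),\qquad\norm{z'}\le2\kappa\norm s.
\end{equation}

Suppose now that $G(\cdot,s_0)$ is nonconstant for some $s_0$. Then the analytic
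mapping $\Delta(z,\tau):=G(z,\tau s_0)-G(0,\tau s_0)$ does not vanish
identically. Let $j\ge0$ be minimal such that
$a:=\frac1{j!}\partial_\tau^j\Delta(\cdot,0)$ does not vanish identically. Then
$a$ is analytic on a ball, $a(0)=0$, and
\[
	\Delta(z,\tau)=\tau^j\bigl(a(z)+O(\tau)\bigr)
	\qquad\text{locally uniformly in }z.
\]
Fix $z\in Z$. Applying \eqref{eq:retract} with $s=\tau s_0$, we get points
$z'_\tau\to0$ as $\tau\downarrow0$ with
$\Delta(z,\tau)=\Delta(z'_\tau,\tau)$. Dividing by $\tau^j$ and passing to the
limit gives $a(z)=a(0)=0$. So $a$ vanishes on $Z$ and hence everywhere, a
contradiction. Thus $G$ is independent of $z$.
\end{proof}

\begin{remark}
The proofs of Theorems~\ref{thm:dual}(a) and \ref{thm:rank} invoke \eqref{eq:IC}
only with $v=0$, and only for local minimizers $x$ of $f(\cdot,u)$. The error
bound and the constant rank are therefore already necessary for upper Lipschitz
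stability of local minimizers under perturbations of the constraints alone.
\end{remark}

\subsection{A characterization}

We can now show that the necessary conditions found above are exhaustive.

\begin{theorem}\label{thm:main}
Let $g$ be $C^2$-decomposable at $\wb$. Assume either that \eqref{eq:CQ} holds,
or that \eqref{eq:RI} holds and $\Phi$ is analytic near $\xb$. Then the
following statements are equivalent.
\begin{enumerate}
\item The point $\xb$ is a local minimizer, and $M$ is isolatedly calm at
	$((0,0),\xb)$.
\item The set $\Lambda$ is nonempty, each $\yb\in\Lambda$ satisfies
	\eqref{eq:SOSC} and \eqref{eq:EB}, and $\Phi'$ has constant rank near $\xb$.
\end{enumerate}
Under \eqref{eq:CQ}, the rank condition is automatic. If the statements hold,
then the infimum of all $\alpha$ for which \eqref{eq:IC} is valid with some
$\kappa$ equals $1/\bar\lambda$, where
\[
	\bar\lambda:=\inf\{q_y(d)\mid y\in\Lambda,\ \norm d=1\}\in(0,\infty].
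\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dec}(a), $\partial g(\wb)$ is nonempty. Thus (a) implies (b)
by Theorems~\ref{thm:dual} and \ref{thm:rank} and Lemma~\ref{lem:RI}.
Theorem~\ref{thm:dual} also gives $\bar\lambda\ge1/\alpha$ whenever
\eqref{eq:IC} holds.

Assume (b). Then $\xb$ is a local minimizer by \eqref{eq:SOSC}. Consider points
$x_k\in M(v_k,u_k)$ such that
\begin{equation}\label{eq:seq}
	0<t_k:=\norm{x_k-\xb}\to0,\qquad\frac{x_k-\xb}{t_k}\to d,
	\qquad\frac{u_k}{t_k}\to0,\qquad\frac{v_k}{t_k}\to\nu.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
	q_{\yb}(d)\le\nu^\top d\qquad\text{for some }\yb\in\Lambda.
\end{equation}
Put $w_k:=F(x_k)+u_k$ and $\omega:=Ad$, so that $(w_k-\wb)/t_k\to\omega$. By
Lemmas~\ref{lem:bounded} and \ref{lem:dec}(a), there are bounded multipliers
\[
	y_k=\Xi'(w_k)^\top\mu_k\in Y(v_k,u_k,x_k),
	\qquad\mu_k\in Q,\qquad\Xi(w_k)\in N_Q(\mu_k).
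\]
Then $(\mu_k)$ is bounded as well, and we may assume that $\mu_k\to\bar\mu$.
With $B:=\Xi'(\wb)$, it follows that $\yb:=B^\top\bar\mu\in\Lambda$ and
$B\omega=\lim\Xi(w_k)/t_k\in N_Q(\bar\mu)$.

Set $H:=\nabla^2_{xx}L(\xb,\yb)$ and $S:=\nabla^2(\bar\mu^\top\Xi)(\wb)$. Since
$y_k=B^\top\mu_k+t_kS\omega+o(t_k)$, we have
\begin{equation}\label{eq:expand}
	v_k=\nabla_xL(x_k,y_k)
	=\nabla_xL(\xb,B^\top\mu_k)+t_k(Hd+A^\top S\omega)+o(t_k).
\end{equation}
The points $B^\top\mu_k\in\partial g(\wb)$ tend to $\yb$, and by
\eqref{eq:expand} their residual in \eqref{eq:EB} is $O(t_k)$. As $B^\top$ is
injective on $\para Q$, we find $\hat\mu_k\in Q$ with
$B^\top\hat\mu_k\in\Lambda$ and $\mu_k-\hat\mu_k=O(t_k)$. Let
$(\mu_k-\hat\mu_k)/t_k\to\eta$ along a subsequence. Because
$\nabla_xL(\xb,B^\top\mu_k)=A^\top B^\top(\mu_k-\hat\mu_k)$, equation
\eqref{eq:expand} gives
\[
	\nu=A^\top B^\top\eta+Hd+A^\top S\omega.
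\]
From $(\mu_k-\hat\mu_k)^\top\Xi(w_k)\ge0$ we get $\eta^\top B\omega\ge0$. Hence
\[
	\nu^\top d\ge d^\top Hd+\omega^\top S\omega\ge q_{\yb}(d)
\]
by Lemma~\ref{lem:dec}(b), which is \eqref{eq:claim}.

If $M$ were not isolatedly calm, there would be a sequence \eqref{eq:seq} with
$\nu=0$, and \eqref{eq:claim} would contradict \eqref{eq:SOSC}. This proves (a).
Finally, suppose that \eqref{eq:IC} fails for a given $\alpha$ and all $\kappa$.
Then there are $x_k\in M(v_k,u_k)$ with $x_k\to\xb$ and
$\norm{x_k-\xb}>\alpha\norm{v_k}+k\norm{u_k}$. A subsequence satisfies
\eqref{eq:seq} with $\norm\nu\le1/\alpha$, and \eqref{eq:claim} yields
$\bar\lambda\le1/\alpha$. This proves the formula for the optimal $\alpha$.
\end{proof}

\begin{remark}\label{rem:icstar}
By \cite[Corollary~4.3]{BM}, under \eqref{eq:CQ}, isolated calmness of $M$ is
equivalent to noncriticality of all multipliers together with fuzzy inner
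calmness* of $Y$ at $(0,0,\xb)$ in all directions $(0,0,d)$ with $d\ne0$. Our
results give the second condition a concrete meaning. At a local minimizer
satisfying \eqref{eq:CQ} and having no critical multipliers, it implies the
global bound \eqref{eq:Hoffman}, whatever $g$ is. Conversely, if $g$ is
$C^2$-decomposable, it holds as soon as \eqref{eq:CQ} does and all multipliers
satisfy \eqref{eq:SOSC} and \eqref{eq:EB}.
\end{remark}

The next three examples show that local minimality is needed in
Theorem~\ref{thm:dual}(a), and that neither decomposability nor \eqref{eq:RI}
can be removed from Theorem~\ref{thm:main}.

\begin{example}\label{ex:cone}
We reverse the curvature of the objective in a variant of
\cite[Example~4.54]{BS}. Let $f_0(x):=x_2-\frac12x_1^2$, $F(x):=(x_1,x_2,0)$,
$\xb:=0$, and $g:=\delta_C$, where
\[
	C:=\{w\mid w_1,w_2\ge0,\ w_1w_2\ge w_3^2\},\qquad
	\partial g(0)=\{y\mid y_1,y_2\le0,\ 4y_1y_2\ge y_3^2\}.
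\]
Then \eqref{eq:CQ} holds and $\Lambda=\{(0,-1,0)\}$. The points
$(-t^2,-1,2t)\in\partial g(0)$ have residual $t^2$, so \eqref{eq:EB} fails.

Nevertheless, \eqref{eq:IC} holds. Let $x\in M(v,u)$ with $(v,u,x)$ small, and
put $w:=F(x)+u$. There is $y\in N_C(w)$ with $y_1=x_1+v_1$ and $y_2=v_2-1$. From
$y_1\le0\le w_1$ we get $-u_1\le x_1\le-v_1$. The equation $y^\top w=0$ forces
equality in the inequality of arithmetic and geometric means, so
$y_1w_1=y_2w_2$. Hence $0\le w_2\le w_1$, and $\norm x=O(\norm v+\norm u)$.
\end{example}

\begin{example}\label{ex:sc}
Let $g$ be the Fenchel conjugate of
\[
	h(y):=\tfrac12\max(0,y_1+y_2^2)^2+\tfrac14(y_1^4+y_2^4).
\]
As $h$ is of class $C^1$, strictly convex, and supercoercive, $g$ is finite and
of class $C^1$ on $\R^2$, with $\nabla g=(\nabla h)^{-1}$. For $x\in\R$, let
$f_0(x):=\frac12x^2$ and $F(x):=(x,0)$. At $\xb:=0$, we have \eqref{eq:CQ},
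$\Lambda=\partial g(0)=\{0\}$, and $q_0(d)\ge d^2$. Thus statement (b) of
Theorem~\ref{thm:main} holds. However,
$\nabla h(-t^2,\sqrt2\,t)=(t^2-t^6,4\sqrt2\,t^3)$, which shows that
\[
	t^2\in M\bigl(0,(-t^6,4\sqrt2\,t^3)\bigr)\qquad\text{for all }t>0.
\]
So $M$ is not isolatedly calm.

The multiplier $0$ lies in $\ri\partial g(0)$, so strict complementarity holds.
It is also noncritical: if $d+\eta_1=0$ and $((d,0),\eta)$ is tangent to
$\gph\partial g$ at the origin, then monotonicity gives $-d^2=\eta_1d\ge0$. By
the result quoted in Remark~\ref{rem:icstar}, $Y$ is not inner calm* in the
fuzzy sense at $(0,0,\xb)$. The conjecture in \cite[Remark~3.11]{BM} therefore
fails for general convex $g$.
\end{example}

\begin{example}\label{ex:ri}
Let $f_0(x):=x^2$, $F(x):=x^3$, $g:=\delta_{\R_-}$, and $\xb:=0$. Then
\eqref{eq:RI} fails. We have $\Lambda=\partial g(0)=[0,\infty)$, $\Phi=0$, and
$q_y(d)=2d^2$, so statement (b) of Theorem~\ref{thm:main} holds. But
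$-t\in M(0,t^3)$ for all $t>0$, so $M$ is not isolatedly calm.
\end{example}

\section{Degenerate equality constraints and saddle points}\label{sec:eq}

In this section, $g:=\delta_{\{0\}}$, so that we minimize $f_0(x)$ subject to
$F(x)=0$. Then \eqref{eq:RI} holds, $\Phi=F$, and $K=\ker A$. Condition
\eqref{eq:SOSC} says that the \emph{reduced Hessian}, i.e., the restriction of
the quadratic form $\nabla^2_{xx}L(\xb,\yb)$ to $K$, is positive definite.

Recall that $M$ is isolatedly calm \emph{around} a point of its graph if it is
isolatedly calm at all nearby points of the graph with a common constant. This
is the regularity assumption used in \cite{BM} for the semismooth* Newton
method. In \cite[Section~4]{BM}, the two notions are shown to agree for
equality constraints with linearly independent gradients. At local minimizers
and for analytic constraints, the independence assumption is superfluous.

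\begin{corollary}\label{cor:eq}
Let $\xb$ be a local minimizer, and let $F$ be analytic near $\xb$. Then the
following statements are equivalent.
\begin{enumerate}
\item The mapping $M$ is isolatedly calm at $((0,0),\xb)$.
\item The Jacobian $F'$ has constant rank near $\xb$, and some $\yb\in\Lambda$
	satisfies \eqref{eq:SOSC}.
\item The mapping $M$ is isolatedly calm around $((0,0),\xb)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In view of Theorem~\ref{thm:main}, we only need to show that (b) implies (c).
Under (b), the level sets of $F$ near $\xb$ are the manifolds parametrized by
$\psi(\cdot,s)$. Thus $\psi(z,s)\in M(v,u)$ implies
\[
	s=-\Pi_Ru,\qquad\nabla_z\bigl(f_0(\psi(z,s))-v^\top\psi(z,s)\bigr)=0.
\]
Since $f_0(\psi(z,0))=L(\psi(z,0),\yb)$, the derivative of the second equation
with respect to $z$ at the origin is the reduced Hessian. By the implicit
function theorem, $\gph M$ is locally contained in the graph of a $C^1$ function
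of $(v,u)$. This yields (c).
\end{proof}

Analyticity cannot be replaced by smoothness here or in Theorem~\ref{thm:rank}.

\begin{example}\label{ex:smooth}
Choose $\beta\in C^\infty(\R^2)$ with $\beta(\zeta)=\zeta_1/\norm\zeta$ for
$\norm\zeta\ge1$. For $x=(z,s)\in\R^2\times\R$, let
\[
	f_0(x):=\tfrac12\norm z^2,\qquad
	F(x):=\bigl(s,\ e^{-1/s^2}\beta(z/s)\bigr),\qquad F(z,0):=0.
\]
All derivatives of $\beta$ are bounded, so $F$ is of class $C^\infty$. The point
$\xb:=0$ is a minimizer, and $F'$ takes the ranks $1$ and $2$ in each of its
neighborhoods. Let $(z,s)\in M(v,u)$, so that $|s|\le\norm u$. On the open set
where $\norm z>|s|$, we have $F(tz,s)=F(z,s)$ for $t$ near $1$. There, all
limiting normals to the level sets of $F$ are orthogonal to $(z,0)$, whence
$v^\top(z,0)=\norm z^2$. In any case, $\norm z\le\max(\norm v,\norm u)$, and
\eqref{eq:IC} holds.
\end{example}

We finally drop both analyticity and local minimality. What survives is a
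topological statement: the feasible set must project onto a neighborhood of the
origin in the positive and in the negative eigenspace of the reduced Hessian.
The proof combines penalization with a deformation and degree argument of the
kind used in critical point theory, see \cite{Chang}.

\begin{theorem}\label{thm:saddle}
Let \eqref{eq:IC} hold, and let $\yb\in\Lambda$. Then the reduced Hessian is
nonsingular. Let $K_+$ and $K_-$ be the sums of its eigenspaces for positive and
negative eigenvalues, of dimensions $p$ and $q$. For either sign and each small
$b\in K_\pm$, there is a point $x$ with
\[
	F(x)=0,\qquad\Pi_{K_\pm}(x-\xb)=b,\qquad\norm{x-\xb}=O(\norm b),
	\qquad\pm(f_0(x)-f_0(\xb))\ge0.
\]
In particular, the feasible set has Hausdorff dimension at least $\max(p,q)$ in
every neighborhood of $\xb$. If $pq=0$, it is a $C^2$ manifold of dimension
$\dim K$ near $\xb$.
\end{theorem}
\begin{proof}
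For small $z\in K$, put
\[
	\chi(z):=\psi(z,0),\qquad\Gamma(z):=F(\chi(z)),
	\qquad h(z):=L(\chi(z),\yb)-f_0(\xb).
\]
Then $\Gamma(z)=O(\norm z^2)$, $h(0)=0$, $\nabla h(0)=0$, and $\nabla^2h(0)$ is
the reduced Hessian. We first show that, for some $\varepsilon>0$,
\begin{equation}\label{eq:slope}
	\norm{\nabla h(z)+\Gamma'(z)^\top y}\ge\frac{\norm z}{2\alpha}
	\qquad\text{whenever }\norm z\le\varepsilon,\ y\in\R^m.
\end{equation}
The mapping $\chi$ parametrizes the manifold $\{x\in U\mid\Pi_RF(x)=0\}$, whose
normal space at $x$ is $F'(x)^\top R$. Hence there is $y'\in R$ such that
$v:=\nabla_xL(\chi(z),\yb+y+y')$ is a tangent vector, say $v=\chi'(z)\zeta$, and
\[
	\chi'(z)^\top v=\nabla h(z)+\Gamma'(z)^\top y.
\]
Since $\zeta=\Pi_Kv$, we have
$\norm v^2=\zeta^\top\chi'(z)^\top v\le\norm v\norm{\chi'(z)^\top v}$. Moreover,
$\chi(z)\in M(v,-\Gamma(z))$. Thus \eqref{eq:IC} gives
$\norm z\le\alpha\norm{\chi'(z)^\top v}+\kappa\norm{\Gamma(z)}$, and
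\eqref{eq:slope} follows.

Taking $y=0$ shows that $\nabla^2h(0)$ is nonsingular. After shrinking
$\varepsilon$, there is thus $C>0$ such that, for $\norm z\le\varepsilon$,
\begin{equation}\label{eq:cone}
	|h(z)|\le C\norm z^2,\qquad\text{and}\qquad
	h(z)\le0\ \Longrightarrow\ \norm z\le C\norm{\Pi_{K_-}z}.
\end{equation}
We treat $K_-$ and may assume that $q\ge1$. Put $T:=\varepsilon^2/(8\alpha)$ and
$\rho:=\sqrt{T/C^3}$.

Fix $r>0$, and let $h_r:=h+\frac r2\norm\Gamma^2$. By \eqref{eq:slope}, we have
$\norm{\nabla h_r(z)}\ge\norm z/(2\alpha)$ for $\norm z\le\varepsilon$. As
$h_r(z)-h(z)=O(\norm z^4)$, there is $\eta\in(0,\varepsilon/2)$, depending on
$r$, such that $h_r(z)<0$ for all $z\in K_-$ with $0<\norm z\le\eta$. For
$z_0\in K_-$ with $\norm{z_0}=\eta$, let $z(t;z_0)$ solve
\[
	\dot z=-\nabla h_r(z)/\norm{\nabla h_r(z)}^2,\qquad z(0)=z_0.
\]
The vector field is of class $C^1$ on the punctured open $\varepsilon$-ball.
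Along the solution, $h_r$ decreases at unit rate, so the solution stays away
from the origin. Also, $\frac{\mathrm d}{\mathrm dt}\norm z^2\le4\alpha$, so
$\norm z^2\le\frac34\varepsilon^2$ up to time $T$. Hence the solution exists on
$[0,T]$ and depends continuously on $z_0$. At time $T$, we have
$h\le h_r\le-T$, and \eqref{eq:cone} gives
$\norm{\Pi_{K_-}z(T;z_0)}\ge\rho$.

On the ball $\Omega:=\{\zeta\in K_-\mid\norm\zeta\le\eta+T\}$, define the
continuous mapping
\[
	\Theta(\zeta):=
	\begin{cases}
		\zeta&\text{if }\norm\zeta\le\eta,\\
		z\bigl(\norm\zeta-\eta;\ \eta\zeta/\norm\zeta\bigr)&\text{otherwise.}
	\end{cases}
\]
For $\zeta\ne0$, we have $h(\Theta(\zeta))\le h_r(\Theta(\zeta))<0$. By
\eqref{eq:cone}, $\Pi_{K_-}\Theta$ therefore vanishes only at the origin, near
which it is the identity. Its Brouwer degree with respect to $0$ is thus $1$.
Since $\norm{\Pi_{K_-}\Theta}\ge\rho$ on the boundary of $\Omega$, each
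$b\in K_-$ with $\norm b<\rho$ is attained. So there is $z_r$ with
$\norm{z_r}\le\varepsilon$, $\Pi_{K_-}z_r=b$, and $h_r(z_r)\le0$.

The radius $\rho$ does not depend on $r$. Any cluster point $z$ of $(z_r)$ as
$r\to\infty$ satisfies $\Pi_{K_-}z=b$, $\Gamma(z)=0$, and $h(z)\le0$, and so
$\norm z\le C\norm b$. Then $x:=\chi(z)$ has the required properties. As
\eqref{eq:slope} also holds for $-h$, the same argument applies to $K_+$.

Projections do not increase Hausdorff dimension, which gives the dimension
bound. If $pq=0$, then $K$ equals $K_+$ or $K_-$. Thus $\Gamma$ vanishes near
the origin, and the feasible set coincides locally with the range of $\chi$.
\end{proof}

For $pq=0$, the dimension bound is an equality. The last example shows that it
is attained for every other signature, too, and that the rank of $F'$ can then
jump from $0$ to $n-1$.

\begin{example}\label{ex:saddle}
For $p,q\ge1$ and $x=(a,b)\in\R^p\times\R^q$, let
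\[
	f_0(x):=\tfrac12\norm a^2-\tfrac12\norm b^2,\qquad
	F(x):=ab^\top\in\R^{p\times q},\qquad\xb:=0,\qquad\yb:=0.
\]
The curve $t\mapsto(e^ta,e^{-t}b)$ stays in a level set of $F$. Hence all
limiting normals to that set at $x$ are orthogonal to $(a,-b)$. For
$x\in M(v,u)$, this gives $v^\top(a,-b)=\norm x^2$, so $\norm x\le\norm v$ and
\eqref{eq:IC} holds. The reduced Hessian has signature $(p,q)$, and the feasible
set $(\R^p\times\{0\})\cup(\{0\}\times\R^q)$ has dimension $\max(p,q)$. Finally,
$F'(0)=0$, while $\rank F'(x)=p+q-1$ whenever $a\ne0$ and $b\ne0$.
\end{example}

\section{Concluding remarks}\label{sec:end}

Isolated calmness of $M$ is formulated without multipliers and without a
qualification condition, yet at a local minimizer it controls both the
multipliers and the constraints. Multipliers exist, satisfy a global error
bound, and are all second-order sufficient. Under \eqref{eq:RI}, analytic
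equality constraints can be degenerate only through redundancy. For
$C^2$-decomposable functions $g$, nothing more is required. At saddle points,
the error bound and the rank condition can both fail, and for equality
constraints a sharp dimension bound remains.

Our characterization does not cover nondecomposable functions $g$ or inequality
constraints violating \eqref{eq:RI}. Theorem~\ref{thm:dual} applies in both
cases, but Examples~\ref{ex:sc} and \ref{ex:ri} show that a converse needs
additional information. It would also be interesting to know whether
Theorem~\ref{thm:saddle} has a counterpart for conic constraints.

\end{document}
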